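# Two-Competitive Replanning for Stochastic Shortest Path Problems with a Fixed Solver

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner for a Stochastic Shortest Path Problem (SSP) can prepare for every contingency before acting, replan at every new state, or do anything in between. Short-sighted SSPs connect these extremes through a depth parameter, but leave open which states a partial policy should cover. We answer this question when actions come from a fixed solver whose policy reaches the goal, and the overhead of planning is the solver's work plus a price λ per interruption.

We introduce REHEARSE, a forward-search planner. On every SSP and for every number of executions, its expected overhead is at most twice that of the best replanning schedule designed with full knowledge of the problem. As λ grows, the factor 2 is optimal among forward-search planners that are not told the number of executions. Depth-based short-sighted SSPs can lose a factor Ω(λ/log λ) even with the best depths.

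A variant that needs only an admissible heuristic is asymptotically optimal. If the optimal policy is unique, it keeps the factor 2 up to an additive term. Finally, when the SSP and the solver are given explicitly and each partial policy is discarded at the next call, we compute an exactly optimal schedule in polynomial time.

## 1 Introduction

An agent whose actions have uncertain effects must decide how much to plan before it moves. A closed policy covers every state that the agent might reach, so execution is never interrupted, but most of the policy may go unused. A replanner such as FF-Replan (Yoon, Fern, and Givan 2007) covers few states and stops to plan whenever it leaves them.

Trevizan and Veloso (2012a) connected the two approaches. Their planner, SSiPP, solves *short-sighted SSPs*, which contain the states within t actions of the current state. It is asymptotically optimal and executes at least t actions between calls. They ask how t relates to properties of the domain, and how to combine this guarantee with the bound on the probability of replanning offered by Robust FF (RFF) (Teichteil-Königsbuch, Kuter, and Infantes 2010).

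Both questions are instances of a more general one: what is the best compromise between planning ahead and replanning on a given problem, and can a planner find it without first exploring the problem? We charge one unit for each unit of solver work and λ for each call to the planner, and we call the expected total the *overhead*. We prove the following.

- **A factor of 2 on every problem.** For any fixed solver with a proper policy, REHEARSE has at most twice the overhead of every schedule that uses the same solver. The competitor may know the whole problem and choose partial policies of any shape adaptively (Theorem 4). A small modification provides guarantees of both the SSiPP and the RFF kind (Corollary 5).
- **Tightness.** As λ grows, no forward-search planner has a smaller factor if the number of executions is unknown (Theorem 6). Choosing states by depth, by trajectory probability, or greedily can lose a power of λ (Theorem 2).
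- **Optimality without a solver.** With an admissible heuristic, a learning variant has bounded total regret. If the optimal policy is unique, it keeps the factor 2 up to an additive term proportional to the total error of the heuristic (Theorem 7).
- **An exact algorithm.** For an explicit SSP and solver, the best schedule that discards its partial policy at every call is computable in polynomial time, even when t actions are required between calls (Theorem 10).

Overhead counts solver work and calls. It does not count the time spent simulating stored policies or, in the learning variant, re-solving the expanded part of the SSP. The competitor must also execute a prescribed policy. Theorem 8 shows that if it may choose among tied optimal policies, no constant factor is achievable in polynomial time unless NP = RP.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 defines replanning schedules. Sections 5 and 6 present the non-learning and learning planners, Section 7 gives the exact algorithm, and Section 8 concludes.

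## 2 Related Work

Dean et al. (1995) plan on an envelope of states and enlarge it at its likely exits. RFF calls a classical planner at exits until the estimated probability of replanning falls below a threshold. Trajectory-based short-sighted SSPs (Trevizan and Veloso 2012b) replace the depth bound by a bound on trajectory probability. Reduced models (Pineda and Zilberstein 2014) plan for a bounded number of exceptional outcomes. To our knowledge, none of these methods has a constant-factor guarantee relative to the best choice of partial policies.

Other work measures the effect of planning on execution cost. Efroni, Ghavamzadeh, and Mannor (2020) bound the regret of real-time dynamic programming with look-ahead in terms of the initial error of the value function. Our regret bound has the same form. Kong and Indelman (2026) and Musavi et al. (2026) study when replanning can be skipped in partially observable and time-varying problems, respectively.

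Choosing states in advance is also a form of prefetching. Gil and Itai (1999) pack trees into pages so as to minimize the expected number of page faults. The surveillance game (Fomin et al. 2014) models prefetching against an adversarial walk. The competitive ratio of its online version grows linearly with the degree (Giroire et al. 2015).

Several of our tools are borrowed. Adding the first new state of a random walk is internal diffusion-limited aggregation (Diaconis and Fulton 1991), and it is the expansion rule of Monte Carlo tree search (Coulom 2006). Drawing a number of samples proportional to the price of recourse comes from boosted sampling (Gupta et al. 2004). Our treatment of limited memory follows competitive paging (Sleator and Tarjan 1985; Karlin et al. 1988). Section 7 uses a composition rule for supermodular functions (Topkis 1978). It also optimizes over exponentially many Markov chains with the ellipsoid method, as Golin and Harb (2023) do for a coding problem.

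REHEARSE differs from the planners above in that its guarantee holds against every replanning schedule for the same solver, on every SSP.

## 3 Background

An SSP is a tuple $\langle S,s_0,G,A,P,C\rangle$, where:

- $S$ is a finite set of states, $G\subset S$ is the set of goals, and $s_0\notin G$ is the initial state;
- $A(s)$ is the finite set of actions applicable in $s$;
- $P(s'|s,a)$ is the probability that action $a$ leads from $s$ to $s'$;
- $C(s,a)>0$ is the cost of that action.

Goals have no terminal cost. Throughout, we assume that a goal is reachable from every state. A policy is *proper* if it reaches a goal with probability 1 from every state. We write $V^*(s)$ for the minimum expected cost of reaching a goal from $s$. A heuristic $H$ is *admissible* if $0\le H\le V^*$. A partial policy is *t-closed* at $s$ if, started at $s$, it always executes at least $t$ actions or reaches a goal.

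A set function $f$ is *submodular* if $f(E)+f(E')\ge f(E\cup E')+f(E\cap E')$ for all $E,E'$. It is *supermodular* if $-f$ is submodular. We use three known facts. The first is from Bertsekas and Tsitsiklis (1991), and the others are from Grötschel, Lovász, and Schrijver (1988).

**Theorem 1.**

1. *An SSP has a proper stationary policy that is optimal from every state. Value iteration converges to $V^*$, which is the greatest function that vanishes on $G$ and satisfies $V(s)\le C(s,a)+\sum_{s'}P(s'|s,a)V(s')$ for all $s\notin G$ and $a\in A(s)$. The same holds for costs of arbitrary sign if every policy is proper.*
2. *A rational submodular function that can be evaluated in polynomial time can be minimized in polynomial time.*
3. *A linear program with polynomially many variables, each of whose constraints has polynomial bit size, can be solved in polynomial time if a violated constraint can be found in polynomial time whenever one exists.*

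## 4 Replanning Schedules

A replanner makes two kinds of decisions: which action to assign to a state, and when to compute that action. We leave the first to a solver and study the second.

**Definition 1 (solver).** A solver consists of a proper policy $\pi$ and, for each non-goal state $s$, a nonempty finite list $L(s)$ of *subtasks*. Each subtask takes one unit of work, and different lists may share subtasks. A state $s$ is *ready*, and $\pi(s)$ is known, when the results of all of $L(s)$ are stored. For a set $E$ of non-goal states, let $w(E)=|\bigcup_{s\in E}L(s)|$. In a *unit solver*, each state has a single subtask of its own.

For example, $L(s)$ can be the sequence of expansions made by a deterministic search from $s$. The length of a list need not be known in advance. With a unit solver, work is the number of states planned.

**Definition 2 (schedule).** The agent performs $K$ executions, each from $s_0$ to a goal. A schedule manages a store of results, which starts empty and persists between executions. Before each action, the schedule may discard results for free and may make one *call*, in which it computes any subtasks. The current state must then be ready. Its decisions may depend on the SSP, the solver, $K$, the past and private coins, but not on future outcomes. It has *memory m* if it never stores more than $m$ results.

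Given a price $\lambda>0$, a schedule with expected work $W$ and expected number of calls $R$ has *overhead* $W+\lambda R$. We write $\mathrm{OPT}_K$ for the infimum of the overhead over all schedules.

With a unit solver, the schedule that plans only the current state and never discards pays $1+\lambda$ per distinct state visited. It is therefore within a factor $1+\lambda$ of $\mathrm{OPT}_K$. Three natural rules plan further ahead during a call at $s$:

- a *depth-based* call plans the states at distance less than $t$ from $s$;
- a *trajectory-based* call plans the states reachable from $s$ by a trajectory of probability at least $\rho$;
- a *greedy* call repeatedly plans the state most likely to be the first unready state reached from $s$.

In the next theorem, the schedule keeps all its results. It may choose when to call, the value of $t$ or $\rho$ in each call, and when each greedy call stops.

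**Theorem 2.** *In each case below there is an SSP with one action per state and a unit solver for which $\mathrm{OPT}_1\le7\lambda$.*

1. *For $\lambda=2^d$ with integer $d\ge1$, every schedule of depth-based and trajectory-based calls has overhead at least $\lambda^2/(4d+2)$.*
2. *For $\lambda=b^2$ with integer $b\ge2$, every schedule of greedy calls has overhead at least $\lambda^{3/2}/2$.*

*Proof.* (1) Take junctions $j_0=s_0,j_1,\dots,j_{\lambda-1}$ and a goal $j_\lambda$. From $j_i$, with probability $1/(2\lambda)$ the agent falls into a private complete binary tree of depth $d$. It descends the tree by fair coins and then reaches the goal. Otherwise it moves to one of two equally likely states, both of which lead to $j_{i+1}$.

Plan the $3\lambda$ states outside the trees in the first call, and plan a tree upon falling into it. A tree has fewer than $2\lambda$ states, so the overhead is at most $7\lambda$.

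Now consider depth-based and trajectory-based calls, and put $h=2d+1$. Every state in the tree of $j_i$ is reached from $j_i$ in at most $d+1$ actions, by a trajectory of probability at least $2^{-h}$. The junction $j_{i+h}$ is farther away, and each trajectory from $j_i$ to it has probability at most $2^{-h}$. So a call outside the trees covers a consecutive run of junctions, together with the trees of all but the last $h$ of them.

With probability at least $1/2$ the agent never falls, and then every junction must be covered. If this takes $c$ calls, at least $\lambda-hc$ trees are planned, each with at least $\lambda$ states. The cost is then at least $\lambda c+\lambda\max(0,\lambda-hc)\ge\lambda^2/h$.

(2) Take $b$ hubs in series. Each hub leads with probability $2/(b+2)$ into a private path of $\lambda$ states, and with probability $1/(b+2)$ to each of $b$ private leaves. The path and the leaves lead to the next hub, or to the goal after the last hub.

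Planning all hubs and leaves in the first call costs at most $3\lambda$. Planning each path upon entry adds at most $4\lambda$ in expectation.

A greedy call plans a leaf in advance only if the path of the same hub is entirely ready, because otherwise the first unready state of that path is twice as likely as the leaf. So each visit to a leaf costs either a call at that leaf or $\lambda$ work on the corresponding path. The expected number of leaves visited is at least $b/2$. ∎

These SSPs offer no choice of action, so part 1 applies to SSiPP whatever heuristic it uses and whatever it learns.

## 5 Non-Learning Rehearsal Planner

Our planner uses simulation to find out where execution would be interrupted, and does one unit of work there.

**Definition 3 (trial).** A trial from $s$ follows the current partial policy and jumps to $s_0$ whenever it reaches a goal. Its *endpoint* is the first non-goal state that is not ready, or $\bot$ if it never meets one.

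Algorithm 1 is called whenever the current state is not ready. The integer $M$ limits memory: at most $M+\max_s|L(s)|$ results are ever stored. With $M=\infty$, nothing is discarded and there is no parameter to choose.

```
REHEARSE(current state s)
1  while s is not ready do WORK(s)
2  loop
3      with probability 1/(λ+1): return
4      x ← endpoint of a simulated trial from s
5      if x ≠ ⊥ then WORK(x)

WORK(x)
6  if M subtasks were computed since the last flush (or the start) then
7      flush: discard all results outside L(s)
8  compute the first subtask of L(x) that is not stored
```
**Algorithm 1:** One call of the rehearsal planner.

Line 4 needs no new solver work. The distribution of the endpoint is obtained from a linear system over the ready states that the trial can reach.

The key property is that the execution following a call is itself a trial, and the coin in line 3 decides which trial is the real one. The next lemma allows the actions to depend on the store, as they will in Section 6.

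**Lemma 3.** *Run REHEARSE with the actions at ready states determined by its store, and suppose that the $K$ executions have finite expected length. Let $\Sigma$ be a schedule that follows the same trajectory and makes its decision at each step before REHEARSE does. Let $W$ and $R$ be the expected work and number of calls of $\Sigma$. Put $\kappa=1$ if $M=\infty$, and $\kappa=M/(M-m)$ if $\Sigma$ has memory $m<M<\infty$. Then the expected work $W'$ and number of calls $R'$ of REHEARSE satisfy*
$$\max(W',\ \lambda R')\le\kappa\,(W+\lambda R).$$

*Proof.* Each pass through line 3 starts a trial. The trial is *real* if the call returns, and it is a *rehearsal* otherwise. If the $K$ executions end during a real trial, we define its endpoint by imagining that it continues. Given everything before the coin flip, the endpoint has the same distribution in both cases.

Call a trial a *hit* if its endpoint is a state that is ready for $\Sigma$ when the trial starts. Let $q_i$ be the probability that the $i$-th trial is a hit, given everything before its coin flip, and let $q_i=0$ if there is no such trial. The expected numbers of real hits and of rehearsal hits are
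$$\frac1{\lambda+1}\sum_i\mathbb E[q_i]\qquad\text{and}\qquad I:=\frac\lambda{\lambda+1}\sum_i\mathbb E[q_i].$$
So there are $I/\lambda$ real hits in expectation. Each call has exactly one real trial, and the same argument shows that there are $\lambda R'$ rehearsals in expectation.

*Calls.* Consider a real trial, other than the last, that is not a hit. Suppose it runs from step $n$ to step $n'$. Its endpoint is not ready for $\Sigma$ at step $n$ but must be at step $n'$, so $\Sigma$ makes a call in $(n,n']$. These intervals are disjoint. They exclude step 0, at which $\Sigma$ also makes a call, and we charge the last real trial to that call. Hence
$$R'\le R+I/\lambda.\tag{1}$$

*Work.* Let $D$ be the expected work done in line 1. Every subtask computed in line 1 or after a rehearsal hit is in the store of $\Sigma$ at that moment. Between flushes, REHEARSE computes no subtask twice.

Each of these subtasks was therefore either in the store of $\Sigma$ at the latest flush, or computed by $\Sigma$ since then. Before the first flush, only the second case occurs. The first case accounts for at most $m$ subtasks per flush, and the expected number of flushes is at most $W'/M$. Thus
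$$D+I\le W+\frac mM\,W',\tag{2}$$
where the last term is absent if $M=\infty$.

Put $Y=D+\lambda R'$, which is finite. Each rehearsal causes at most one unit of work, so $W'\le Y$. By (1) and (2),
$$Y\le D+I+\lambda R\le W+\lambda R+\frac mM\,Y .$$
Hence $Y\le\kappa(W+\lambda R)$, and $Y$ bounds both $W'$ and $\lambda R'$. ∎

**Theorem 4.** *For every SSP, solver, $\lambda>0$ and $K$, REHEARSE with $M=\infty$ has overhead at most $2\,\mathrm{OPT}_K$. With finite $M$, its overhead is at most $2M/(M-m)$ times that of every schedule with memory $m<M$.*

*Proof.* All schedules execute the same proper policy, so any of them can be run on the trajectory of REHEARSE. Apply Lemma 3. ∎

For example, suppose that some method executes the policy of a unit solver with $R$ expected calls, planning at most $m$ states in each. With $\lambda=m$ and $M=\infty$, REHEARSE makes at most $2R$ expected calls and plans at most $m+1$ states per call on average. It does not need to know the depths, thresholds or shapes that the other method uses.

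The two kinds of replanning guarantee can now be combined. Let $B_t(s)$ be the set of non-goal states that $\pi$ can reach from $s$ in fewer than $t$ actions, and let $\beta=\max_s w(B_t(s))$.

**Corollary 5.** *Let $M=\infty$ and $t\ge1$, and change line 1 so that it makes all of $B_t(s)$ ready. Then:*

1. *every call returns a policy that is $t$-closed at the current state;*
2. *the overhead is at most $(2+\beta/\lambda)\,\mathrm{OPT}_K$;*
3. *if an execution stays in $E\cup G$ with probability at least $1-\rho$, for some set $E$ of non-goal states, then the first execution needs a second call with probability at most $\rho+w(E)/\lambda$.*

*Proof.* Part 1 is immediate. Inequality (1) and the bound $I\le W$ still hold, so $\lambda R'\le\mathrm{OPT}_K$. A call costs at most $2\lambda+\beta$ in expectation, which gives part 2.

For part 3, consider only the first call, and call a trial a hit if its endpoint lies in $E$. There are at most $w(E)$ rehearsal hits, so the real trial is a hit with probability at most $w(E)/\lambda$. If the first execution needs a second call, then either the real trial is a hit or the execution leaves $E\cup G$. ∎

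We next show that the factor 2 cannot be improved by planners that discover the problem as they go.

**Definition 4 (forward search).** A forward-search planner for a unit solver is given $\lambda$ and $s_0$, but not $K$. It may plan only $s_0$ and successors of states that it has planned. It learns the action and outcome distribution of a state only by planning that state. It may be randomized and has unlimited memory.

REHEARSE is such a planner.

**Theorem 6.** *For every $\varepsilon>0$, every sufficiently large integer $\lambda$ and every forward-search planner, there are an SSP and a $K$ for which the planner has overhead at least $(2-\varepsilon)\,\mathrm{OPT}_K$.*

*Proof.* We use a random instance, following Yao (1977). Each state has one action. From $s_0$ the agent enters one of $\lambda$ equally likely paths. Path $c$ consists of the states $(c,1),\dots,(c,z_c)$ and leads to the goal.

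Let $n=\lfloor\sqrt\lambda\rfloor$ and $\eta=\sum_{i=1}^n1/i$. Draw $K,z_1,\dots,z_\lambda$ independently from the distribution on $\{1,\dots,n\}$ with
$$\Pr[z>i]=(i+1)^{-1/2}\qquad(0\le i<n).$$
Then $\mathbb E\min(z_c,K)=\eta$.

A schedule that knows the instance can plan $s_0$ and all paths with $z_c\le K$ in its first call, and plan any other path upon entry. A path of the second kind costs at most $(K/\lambda)(\lambda+n)$ in expectation. Hence
$$\mathbb E[\mathrm{OPT}_K]\le\lambda+1+(\lambda+n)\eta.\tag{3}$$

For the forward-search planner, call a path *incomplete* if one of its states has never been planned. An *event* of path $c$ is either the planning of a new state of $c$, or a departure from $s_0$ while $c$ is incomplete. If $u$ paths are incomplete at a departure, the rest of that execution contains a call with probability at least $u/\lambda$, at an expected price of at least $u$. So the overhead is at least the expected number of events, summed over all paths.

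Fix a path $c$. Condition on the other lengths, the planner's coins and an infinite sequence of outcomes at $s_0$. Consider the reference run in which $z_c=K=n+1$. It contains at least $n$ events of $c$. For $0\le j<n$, suppose that its event number $j+1$ is preceded by $i$ planning events and $k$ departures, so that $i+k=j$.

If $z_c>i$ and $K>k$, the actual run agrees with the reference run up to this event, and the event occurs. This has probability
$$\frac1{\sqrt{(i+1)(k+1)}}\ge\frac2{j+2}.$$
Summing over $j$ and $c$ shows that the expected overhead is at least $2\lambda(\eta-1)$.

The ratio of this bound to the right side of (3) tends to 2 as $\lambda\to\infty$. Some instance in the support attains at least that ratio. ∎

## 6 Learning the Optimal Policy

We now replace the fixed solver by an admissible heuristic $H$. The only subtask of a state is to *expand* it, that is, to generate its successors under all actions. Work thus counts every expansion, including those spent on ruling out bad actions.

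Let $E$ be the set of expanded states. Its short-sighted SSP treats every state $y\notin E$ as a goal with terminal cost $H(y)$. Let $V_E$ be the optimal value function of this SSP, and fix a proper policy $\pi_E$ that is optimal for it from every state of $E$.

LEARNING-REHEARSE is Algorithm 1 with $M=\infty$, in which trials and executions follow $\pi_E$ for the current $E$. Its *regret* is the expected cost of the $K$ executions minus $KV^*(s_0)$. Put $e=V^*-H$ and $\Phi=\sum_s e(s)$.

**Theorem 7.** *For every SSP, admissible $H$, $\lambda>0$ and $K$, LEARNING-REHEARSE satisfies the following.*

1. *Its regret is at most $\Phi/(\lambda+1)$.*
2. *Suppose that every non-goal state $s$ has a unique optimal action $\pi^*(s)$, and that taking any other action once increases the optimal expected cost by at least $\Delta>0$. Let $T$ be the largest expected number of actions that $\pi^*$ takes to reach a goal. Then the overhead is at most*
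$$2\,\mathrm{OPT}_K+2T\Phi/\Delta,$$
*where $\mathrm{OPT}_K$ refers to the unit solver for $\pi^*$.*

*Proof.* There are at most $|S|$ calls, and each of the finitely many policies $\pi_E$ leaves $E$ in finite expected time. So the executions have finite expected length.

(1) Define the *gap* of action $a$ at $s$ as
$$C(s,a)+\sum_{s'}P(s'|s,a)V^*(s')-V^*(s)\ \ge0.$$
By telescoping, the regret is the expected sum of the gaps of the executed actions.

Following $\pi^*$, or any optimal policy, until it leaves $E$ shows that $V_E\le V^*$. If we follow $\pi_E$ from $x\in E$ to the first state $y\notin E$, the expected sum of gaps is therefore
$$V_E(x)-V^*(x)+\mathbb E[e(y)]\le\mathbb E[e(y)].$$
A trial consists of such stretches. Each ends either at a goal, where $e=0$, or at the endpoint. So the expected sum of gaps along a trial is at most the expected value of $e$ at its endpoint, with $e(\bot)=0$.

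An endpoint other than $\bot$ is expanded before the next trial starts. The values of $e$ at the endpoints of all trials therefore sum to at most $\Phi$. As in Lemma 3, the real trials contribute a fraction $1/(\lambda+1)$ of this sum in expectation.

(2) Call a non-optimal action a *mistake*. By part 1, the expected number of mistakes is at most $\Phi/((\lambda+1)\Delta)$.

Let $\Sigma$ be any schedule for $\pi^*$. We may assume that it never discards. We build a schedule $\Sigma'$ for the trajectory of the learning planner.

- Until the first mistake of an execution, $\Sigma'$ shows the trajectory to $\Sigma$ and copies its decisions.
- If that mistake is made at $x$, then $\Sigma'$ completes the execution for $\Sigma$ by privately simulating $\pi^*$ from $x$. If $\Sigma$ does any work during this simulation, $\Sigma'$ does that work in one call at the start of the next execution.
- At each remaining step of the real execution, $\Sigma'$ makes a call and plans the current state.

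The schedule $\Sigma$ sees $K$ executions distributed exactly as those of $\pi^*$. So the overhead of $\Sigma'$ exceeds that of $\Sigma$ by at most $\lambda+1$ times the expected number of steps of the third kind.

After a mistake, the agent follows $\pi^*$ until it reaches a goal or makes another mistake. This takes at most $T$ steps in expectation, counting the step of the next mistake. The excess is therefore at most $T\Phi/\Delta$. Applying Lemma 3 to $\Sigma'$ completes the proof. ∎

The regret bound does not depend on $K$, so with probability 1 the planner takes only finitely many non-optimal actions. The additive term in part 2 depends on neither $K$ nor $\lambda$, but it is large for a weak heuristic.

When there are several optimal policies, one might hope to compete with the one that is cheapest to plan. This is intractable even with a perfect heuristic.

**Theorem 8.** *Unless NP = RP, no randomized planner running in time polynomial in $K$ and the size of an explicit SSP always has overhead within a constant factor of the minimum of $\mathrm{OPT}_K$ over the unit solvers of all optimal policies. This holds even for $\lambda=1$ and $H=V^*$.*

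*Proof.* Take a set cover instance with $n$ elements and optimum $c$. From $s_0$ the agent moves to a uniformly random element. There it chooses a set containing that element, and reaches the goal through a path of $n$ states that belongs to the set. All costs are 1, so every policy is optimal. The policy given by a minimum cover has $\mathrm{OPT}_K\le2+n+nc\le4nc$.

Run a planner with factor $\alpha$ for $K=\lceil n\ln(4n)\rceil$ executions. With probability at least $3/4$, every element appears, so the paths traversed form a cover. By Markov's inequality, with probability at least $1/2$ the work is at most $8\alpha nc$, so at most $8\alpha c$ paths are traversed.

We thus obtain a cover of size at most $8\alpha c$ with probability at least $1/4$. Approximating set cover within any constant factor is NP-hard (Bellare et al. 1993). ∎

## 7 Computing Optimal Schedules

SSiPP builds each partial policy anew and executes at least $t$ actions before the next call. Once the policy is given, the best schedule with these two properties can be found exactly. This applies, for instance, when a known policy is sent piece by piece to a remote agent.

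**Definition 5.** A schedule is *discarding* if it empties its store at the start of every call. It is *t-spaced* if at least $t$ actions are executed between consecutive calls.

Each call has exponentially many sets of states to choose from, and the value of a set depends on where execution leaves it. We show that this dependence is submodular when the schedule may also call before it is forced to.

Let $X_0,X_1,\dots$ be the Markov chain of $\pi$ with absorbing goals, and let $P_\pi$ be its transition matrix. Let $J:S\to\mathbb R$ be any function that vanishes on $G$. For $E\subseteq S\setminus G$, define
$$u_E(y)=\min_\tau\ \mathbb E\,[J(X_\tau)\mid X_0=y],$$
where $\tau$ ranges over the possibly randomized stopping times that are no later than the first time the chain is outside $E$.

This stopping problem is an SSP in which every policy is proper. By Theorem 1, a linear program computes $u_E$, and some optimal rule stops at the first state outside a fixed set $Z\subseteq E$.

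**Lemma 9.** *For every $J$ and $y$, the function $E\mapsto u_E(y)$ is submodular.*

*Proof.* Run value iteration from $J$, and write its $k$-th iterate as $J-v^k_E$. Then $v^0_E=0$ and
$$v^{k+1}_E(y)=\mathbf 1[y\in E]\cdot\max\bigl\{0,\ J(y)-(P_\pi J)(y)+(P_\pi v^k_E)(y)\bigr\}.$$

Let $\mathcal F$ be the class of nonnegative, nondecreasing, supermodular functions of $E$. It is closed under nonnegative combinations and pointwise limits. We check two further operations on $f\in\mathcal F$.

First, let $\varphi(x)=\max(0,c+x)$ for a constant $c$. This function is convex and nondecreasing. Put $a=f(E\cap E')$, $x=f(E)$ and $x'=f(E')$. Then $a\le x$, $a\le x'$ and $f(E\cup E')\ge x+x'-a$. Hence
$$\varphi(f(E\cup E'))+\varphi(a)\ge\varphi(x+x'-a)+\varphi(a)\ge\varphi(x)+\varphi(x'),$$
so $\varphi\circ f\in\mathcal F$.

Second, $\mathbf 1[y\in E]\,f(E)$ belongs to $\mathcal F$. It is clearly nonnegative and nondecreasing. Its supermodular inequality is that of $f$ if $y$ lies in both sets, follows from monotonicity if $y$ lies in exactly one, and is trivial otherwise.

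By induction, $E\mapsto v^k_E(y)$ belongs to $\mathcal F$ for every $k$. So does its limit, $J(y)-u_E(y)$. ∎

**Theorem 10.** *Suppose that an SSP with rational probabilities and a solver are given explicitly, together with $t\ge1$ in unary and a rational price $\lambda(s)\ge0$ for a call at each state $s$. Among all discarding $t$-spaced schedules for one execution, one with minimum overhead can be computed in polynomial time.*

*Proof.* An *option* at $s$ is a pair $(E,Z)$ with $B_t(s)\subseteq E\subseteq S\setminus G$ and $Z\subseteq E$. It makes $E$ ready at cost $\lambda(s)+w(E)$, and then follows $\pi$ until time $\sigma=\min\{n\ge t:X_n\notin Z\}$.

The options are the actions of a finite SSP in which every policy is proper. By Theorem 1, its optimal value function $J^*$ is the unique maximizer of $\sum_sJ(s)$ subject to $J=0$ on $G$ and
$$J(s)\le\lambda(s)+w(E)+\mathbb E\,[J(X_\sigma)\mid X_0=s]\tag{4}$$
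for every $s\notin G$ and every option $(E,Z)$ at $s$. The coefficients of each constraint are obtained from $P_\pi^t$ and a linear system with at most $|S|$ unknowns, so they have polynomial bit size.

*Solving the program.* Given $J$, $s$ and $E$, the minimum of the right side of (4) over $Z$ is
$$\lambda(s)+w(E)+(P_\pi^t u_E)(s).\tag{5}$$
The function $w$ counts the elements of a union, so it is submodular. By Lemma 9, (5) is therefore a submodular function of $E\setminus B_t(s)$, and it can be evaluated in polynomial time.

Minimizing it for each $s$ finds a violated constraint whenever one exists. So $J^*$ is computable in polynomial time by Theorem 1. One more minimization per state, with $J=J^*$, gives an option at each state for which (4) is an equality. These options form a discarding $t$-spaced schedule with overhead $J^*(s_0)$.

*Optimality.* Take any discarding $t$-spaced schedule, possibly randomized and history-dependent. Consider a call at $s$ that leaves the set $E$ ready. This call costs at least $\lambda(s)+w(E)$, and the spacing forces $B_t(s)\subseteq E$.

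Let $\tau\ge t$ be the time of the next call. If there is none, let $\tau$ be the first time from $t$ onward at which the chain is at a goal. Then $\tau$ is a stopping time, and it is no later than the first time from $t$ onward at which the chain is outside $E$. With $u_E$ defined from $J^*$, we get
$$\lambda(s)+w(E)+\mathbb E[J^*(X_\tau)]\ \ge\ \lambda(s)+w(E)+(P_\pi^tu_E)(s)\ \ge\ J^*(s).$$

The expected number of calls is finite and $J^*$ is bounded. Summing over the calls and telescoping shows that the overhead is at least $J^*(s_0)$. ∎

The result extends to $K$ executions, in time polynomial in $K$. Place $K$ copies of the SSP in series, and give all copies of a state the same list of subtasks.

## 8 Conclusion

We studied which states a partial policy should cover when both planning work and interruptions have a price. For a fixed solver, working at the endpoints of simulated trials is within a factor 2 of every schedule on every SSP. For large $\lambda$ and an unknown number of executions, forward search cannot do better. With short-sighted SSPs in place of the solver, the same rule is asymptotically optimal, and it keeps its guarantee up to an additive term when the optimal policy is unique. For explicit problems, the best discarding schedule is computable in polynomial time. These results are theoretical, and we have not evaluated the planner experimentally.

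Three questions remain open: (i) the best competitive factor when the number of executions is known; (ii) the complexity of finding the best schedule that may keep its results; and (iii) guarantees for solvers whose answers depend on the order of the calls, such as the plan merging of RFF.
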